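# Optimal Regret and Corrupted User Detection under Unbounded Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems pool the feedback of similar users, and some users lie. The known guarantees for clustering of linear bandits with corrupted users need a bound on the total corruption, a gap between clusters, and diverse arms. They also do not promise that any corrupted user is found. We let any number of corrupted users report anything. We give one algorithm under which every set of $s$ normal users with a common preference in $\mathbb R^d$, each served $n$ times, has total regret $\tilde O(d\sqrt{sn}+s\sqrt{dn})$. It needs none of the three conditions and is not told $s$. The bound is minimax optimal, up to logarithms, for all $s$ at once. For diverse arms and large clusters we also determine the limit of detection. No normal user is flagged, and among users who report a common false preference with signal-to-noise ratio $\omega$ above a polylogarithmic level, at most $\tilde O(d/\omega^2)$ escape. This is again optimal up to logarithms. The results are information-theoretic: both algorithms take exponential time.

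## 1 Introduction

A platform learns faster when it shares data among users with similar tastes. Sharing also lets a malicious user damage the recommendations of others. Wang, Xie, Yu, Li and Lui [20] formalized this as the LOCUD problem. There are $u$ users in $m$ unknown clusters, and the agent must both minimize regret and detect corrupted users.

Their results have two limitations. First, the regret bound grows linearly with the total corruption $C$, which the algorithm must know or bound in advance. One persistent liar makes $C$ linear in the horizon. The bound also depends on a cluster gap and on the smallest eigenvalue of the arm covariance. Second, their detection theorem only rules out false accusations. It does not say which attacks are caught.

We ask how much of the benefit of sharing survives when corruption is unlimited, and which attacks can then be detected.

The main challenge is to decide how much each user should explore. Suppose there are at most $K$ arms per round, and let $\kappa=\min\{K,d\}$. Known tools [5, 6, 11, 21] can be combined so that, at exploration level $\varepsilon$, a group of $s$ users has regret $\tilde O(sn\varepsilon+\kappa(d+s)/\varepsilon)$. The best $\varepsilon$ depends on $s$. Any single choice loses a factor of order $d^{1/4}$ in this bound, at $s=1$ or at $s=d$. Nor can $s$ simply be read from the data, since corrupted users can surround a lone user with a fake crowd whose preference is slightly wrong.

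We address this with two algorithms.

**ACB.** In *Audited Clustering of Bandits*, each user first explores as little as a member of a large cluster would. It explores more only if its estimate fails a test, which we call an audit. The audit lets every subset of users bet against the estimates of its own members. If $s$ like-minded users all pass at threshold $h$, their total squared error is $O(sh+\sqrt{dsh})$. A unit of squared error costs regret of order $\sqrt{\kappa n/h}$. The second term therefore costs $\sqrt{\kappa dsn}$, whatever $h$ is. For bounded or unrestricted $K$, the group would pay this much even if its members were known.

**ACUD.** *Audit-based Corrupted User Detection* applies the same test to widely shared estimates. Users who tell the same lie expose one another, while no behavior of other users can frame a normal user.

Our contributions are the following.

- We prove a regret bound for every like-minded set of normal users that does not depend on the corruption, the cluster gap or any eigenvalue (Theorem 3).
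- We prove a matching lower bound, which holds even if $s$ is known and nobody is corrupted (Theorem 4).
- We bound the number of colluding users who escape detection, and show that the bound is tight (Theorems 5 and 6).

## 2 Related Work

Our work relates to clustering of bandits, bandits with corruption, and model selection.

The paper [7] introduces clustering of bandits and asks whether its statistical assumptions can be removed. The work [13] weakens them, but keeps a cluster gap and either an eigenvalue condition or smoothed contexts. The paper [14] obtains optimal regret in a tabular analogue. None of these allows corruption.

For one user, [8] obtains regret $\tilde O(d\sqrt T+dC)$ and shows that a large unknown $C$ can force linear regret. That regret falls on the user whose rewards are corrupted. We show that it need not spread to anyone else. The works [9, 12, 16] allow unbounded corruption, but assume one common model and a corrupted minority. The paper [2] proves guarantees for like-minded coalitions despite a dishonest majority, for a fixed finite arm set without features. Our objective follows theirs.

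We borrow several tools. Experts that are active on only some rounds come from [6], and [11] indexes them by subsets of tasks. Lemma 1 is a direct adaptation of that method. Our exploration policy is the reweighted design of [21], and its analysis across epochs follows [1, 18]. Testing by betting is surveyed in [17]. The fact that testing is cheaper than estimation is used for bandit model selection in [4] and for estimating many means in [3]. For general policy classes, adapting to unknown complexity has a polynomial price [15].

The new ingredients are the group audit of Lemma 2 and its use to set exploration levels. To our knowledge, no earlier result is optimal for all group sizes at once, or gives a tight detection guarantee for LOCUD.

## 3 Problem Setup

We write $\|v\|$ for the Euclidean norm and $\|v\|_M^2=v^\top Mv$. The letter $c$ denotes positive absolute constants. We set
$$\kappa=\min\{K,d\},\qquad \iota=5\log(10duT).$$

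At each round $t\le T$, a user $i_t\in[u]$ arrives with a set $\mathcal A_t$ of at most $K$ arms in the unit ball of $\mathbb R^d$. The agent picks $x_t\in\mathcal A_t$ and observes $r_t$. User $i$ *follows* a vector $\theta_i$ in the unit ball if, whenever $i_t=i$,
$$r_t=\langle x_t,\theta_i\rangle+\eta_t,$$
where $\eta_t$ is centered and 1-sub-Gaussian given the past and $(i_t,\mathcal A_t,x_t)$.

Each *normal* user follows its preference vector. Normal users with equal vectors form a *cluster*. The remaining users are *corrupted* and may report any real numbers. Their reports may depend on the algorithm, all preference vectors, the whole past and the current arm. The agent knows neither the clusters nor who is corrupted.

A nonempty set of users is *consistent* if all its members follow the same vector. Every nonempty subset of a cluster is consistent.

**Assumption 1 (Random arrival).** Independently of the past, $i_t=i$ with an unknown probability $p_i$.

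**Assumption 2 (Random arm sets).** Given $i_t=i$, the set $\mathcal A_t$ is drawn from an arbitrary unknown distribution $\mathcal D_i$, independently of the past.

Let $n_i=Tp_i$. The regret of a set $S$ of normal users is
$$R_S(T)=\mathbb E\sum_{t:\,i_t\in S}\ \max_{x\in\mathcal A_t}\langle x-x_t,\theta_{i_t}\rangle .$$
We do not count the regret of corrupted users, since their reports may say nothing about their preferences.

For detection only, we add a condition close to the setting of [20], where the lower inequality is derived from item regularity.

**Assumption 3 (Regularity, for detection).** All $p_i$ equal $1/u$. For known $\lambda>0$ and $\chi\ge1$, the arm $x$ chosen by any policy for any user satisfies $\lambda I\preceq\mathbb E[xx^\top]\preceq\chi\lambda I$.

A corrupted user that behaves normally cannot be detected, so a detection guarantee must specify the attack. A *ring* is a consistent set of corrupted users. Its *distance* $\gamma$ is the distance from its vector to the nearest normal preference vector. For example, suppose rewards lie in $[-1,1]$. Users with preference $\theta$ who negate each reward independently with probability $q$ form a ring with vector $(1-2q)\theta$.

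## 4 Algorithms

A *policy* is a randomized rule that maps arm sets to arms. Time is divided into *blocks* of $B$ rounds, and each user's policy is fixed within a block.

### 4.1 ACB

**Explore around an estimate.** The policy $\mathrm{Explore}(\mu,\varepsilon)$ acts on an arm set $\mathcal A$ as follows. Let $G(x)=\varepsilon+\max_{y\in\mathcal A}\langle y-x,\mu\rangle$. The vectors $x/\sqrt{G(x)}$ span at most $\kappa$ dimensions. The Kiefer–Wolfowitz theorem [10] therefore gives a distribution $q$ on $\mathcal A$ such that
$$\frac{\langle x,v\rangle^2}{G(x)}\le\kappa\sum_{y\in\mathcal A}q(y)\frac{\langle y,v\rangle^2}{G(y)}\qquad\text{for all }x\in\mathcal A,\ v\in\mathbb R^d.\tag{1}$$
The policy plays each $y$ with probability $q(y)\varepsilon/G(y)$. It puts the remaining probability on an arm that is greedy for $\mu$.

**Weigh subsets of users.** Both subroutines below use the same update. Each expert $f$ has a nonempty set $S$ of users and an initial weight $w_0(f)$. These weights sum to at most 1. At round $t$, the experts with $i_t\in S$ are *awake*, and each receives a multiplier $Y_t(f)>0$. Let $\bar Y_t$ be the weighted average of these multipliers. The weight of each awake expert is multiplied by $Y_t(f)/\bar Y_t$.

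The total weight never changes, so no weight exceeds 1. Hence, for every expert $f$ with set $S$ and for all rewards,
$$\sum_{t:\,i_t\in S}\log\bar Y_t\ \ge\ \sum_{t:\,i_t\in S}\log Y_t(f)+\log w_0(f).\tag{2}$$

**Learn the preferences.** The subroutine $\mathrm{Learn}(\mathcal N)$ takes a finite subset $\mathcal N$ of the unit ball and uses one block. Its experts are the pairs $(S,v)$ with $v\in\mathcal N$, and
$$w_0=(2u)^{-|S|}/|\mathcal N|,\qquad Y_t=\exp\big(-(r_t-\langle x_t,v\rangle)^2/4\big).$$
Let $\nu_{i,t}$ be the weighted mean of $v$, before round $t$, over the experts whose set contains $i$. The output $\nu_i$ is the average of $\nu_{i,t}$ over all $B$ rounds.

**Audit the estimates.** The subroutine $\mathrm{Audit}(\nu)$ takes vectors $\nu_i$ in the unit ball and uses two blocks with the same policies. From the first block it computes, for every nonempty $S$,
$$V_S=8|S|\iota I+\sum_{t:\,i_t\in S}x_tx_t^\top,\qquad \hat\theta_S=V_S^{-1}\sum_{t:\,i_t\in S}r_tx_t .$$
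In the second block, its experts are the pairs $(S,\alpha)$, where $\alpha$ is a power of two in $[10^{-4}/d,\,1/2]$. The expert's bet $z_t$ is $\alpha\langle x_t,\hat\theta_S-\nu_{i_t}\rangle$, clipped to $[-1,1]$, and
$$w_0=\alpha(2u)^{-|S|},\qquad Y_t=\exp\big(z_t(r_t-\langle x_t,\nu_{i_t}\rangle)-z_t^2\big).$$
The output is the score $L_i=\sum_{t:\,i_t=i}\log\bar Y_t$ of each user.

The estimate $\hat\theta_S$ may be much less accurate than the vectors under audit. Its noise is fresh, however, so a small bet in its direction still wins when those vectors are wrong.

**Algorithm 1 (ACB).** Let $\mathcal N_0$ be a $1/T$-net of the unit ball with at most $(3T)^d$ points. Set $\mu_i=0$ for all $i$. In epoch $\ell=0,1,\dots$, use $B=2^\ell$ and do the following.

1. For one block, serve each user $i$ greedily for $\mu_i$. Let $\hat n_i$ be $\iota$ plus its number of visits in this block. Mark all users *open*.
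2. For $k=0,\dots,\lceil\log_4d\rceil$, with $h_k=200\iota\,4^k$:
   - For the next three blocks, serve each open user with $\mathrm{Explore}(\mu_i,\sqrt{\kappa h_k/\hat n_i})$. Serve the others greedily for $\mu_i$.
   - Compute $\nu=\mathrm{Learn}(\mathcal N_0)$ and then $L=\mathrm{Audit}(\nu)$.
   - Close each open user with $L_i\le h_k$, and record $\mu_i^+=\nu_i$.
3. If detection is wanted, run Algorithm 2.
4. Replace $\mu_i$ by $\mu_i^+$ for each closed user.

Every epoch has the same number $\Lambda\le c\iota$ of blocks.

### 4.2 ACUD

The detector takes a parameter $s\ge d$, the smallest size of a legitimate cluster. Some such parameter is needed, because a ring produces the same data as a cluster of equal size.

**Algorithm 2 (ACUD).** Set $h=2000\chi\iota$ and $\tau=\sqrt{hu/(\lambda B)}$. For four blocks, serve each user $i$ greedily for $\mu_i$.

1. Compute $\nu'=\mathrm{Learn}(\mathcal N_0)$.
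2. Compute $\nu=\mathrm{Learn}(\{\nu'_1,\dots,\nu'_u\})$.
3. Compute $L=\mathrm{Audit}(\nu)$.
4. Flag user $i$ if $L_i>h$, or if fewer than $s$ users $j$ satisfy $\|\nu_j-\nu_i\|\le2\tau$.

At each round, the agent reports the flags of the last completed epoch.

## 5 Theoretical Analysis

All proofs are in the appendix. Assumptions 1 and 2 hold throughout.

### 5.1 Regret Analysis of ACB

Consider one call of a subroutine, conditioned on the history before it. Let $\Sigma_i=\mathbb E[xx^\top]$ under the policy of user $i$. For a consistent set $S$ with vector $\theta$, define
$$H_i=Bp_i\Sigma_i,\quad H_S=\sum_{i\in S}H_i,\quad E_i=\|\nu_i-\theta\|_{H_i}^2,\quad E_S=\sum_{i\in S}E_i .$$

**Lemma 1 (Learning).** With probability at least $1-4ue^{-\iota}$, the output of $\mathrm{Learn}(\mathcal N)$ satisfies, for every consistent $S$,
$$E_S\le11\Big(\min_{v\in\mathcal N}\|v-\theta\|_{H_S}^2+\log|\mathcal N|+3|S|\iota\Big).$$
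For $\mathcal N=\mathcal N_0$ and $B\le T$, this gives $E_S\le33(d+|S|)\iota$.

The next lemma shows that the audit detects errors well below this level.

**Lemma 2 (Auditing).** There is an absolute constant $c_0$ such that, with probability at least $1-9due^{-\iota}$:

(a) $L_i\le2E_i+\iota$ for every user $i$ that follows a vector.

(b) For every consistent $S$ and every $h\ge\iota$, if $L_i\le h$ for all $i\in S$, then $E_S\le c_0\big(|S|h+\sqrt{d|S|h}\big)$.

**Theorem 3 (Regret upper bound of ACB).** For any number and behavior of corrupted users, every subset $S$ of every cluster satisfies
$$R_S(T)\le c\,\iota^3\Big(\sqrt{\kappa d\sum_{i\in S}n_i}+\sum_{i\in S}\sqrt{\kappa n_i}\Big).$$

**Discussion and Comparison.** Take $\kappa=d$. The first term is the regret of one linear bandit that receives exactly the rounds of $S$. The second is the price of not knowing who belongs to $S$. With equal arrival rates, a cluster of $s$ users has average regret $\tilde O(d\sqrt{n/s}+\sqrt{dn})$. Taking $S=\{i\}$ shows that every normal user also keeps the rate $\tilde O(d\sqrt n)$ that it could achieve alone.

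Summing over $m$ clusters, the regret of all normal users is
$$\tilde O\big(\sqrt{\kappa dmT}+\sqrt{\kappa uT}\big).$$
The first term is at most the leading term $d\sqrt{mT}$ of [20]. The second replaces all their terms that involve $C$, the gap or the eigenvalue. Their bound also counts the rounds of corrupted users, and it can be smaller when $C$ is small and the gap is large. In our generality the second term is necessary.

**Theorem 4 (Regret lower bound).** Let $d,K\ge2$ and $u\ge8\kappa s$, with uniform arrivals and $n=T/u\ge d^2$. For every algorithm there is an instance without corrupted users, and a subset $S$ of a cluster with $|S|=s$, such that
$$R_S(T)\ge c\big(\sqrt{\kappa' dsn}+s\sqrt{\kappa n}\big).$$
Here $\kappa'=d$ if $K\ge2^d$, and $\kappa'=1$ otherwise.

So Theorem 3 is tight up to logarithms for every $s$ when $K$ is bounded or $K\ge2^d$, and for every $K$ when $s\ge d$. In these regimes, unbounded corruption and ignorance of $s$ together cost only logarithmic factors.

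### 5.2 Detection Guarantee for ACUD

For a ring at distance $\gamma$, define the signal-to-noise ratio of one member at round $t$ as $\omega_t=\lambda\gamma^2t/u$.

**Theorem 5 (Guarantee for ACUD).** Suppose that Assumption 3 holds and that every cluster has at least $s\ge d$ users. With probability at least $1-1/T$, the following hold at all rounds $t\le T$.

(a) No normal user is flagged, however many users are corrupted.

(b) If fewer than $s$ users are corrupted, every ring with $\omega_t\ge c\chi\iota^2$ has at most $c\chi\iota^3d/\omega_t^2$ unflagged members. Corrupted users outside the ring may behave arbitrarily.

For constant $\chi$, every ring member is thus caught once $\omega_t$ exceeds $\tilde O(\sqrt d)$. The threshold of the detector in [20] corresponds to $\omega_t$ of order $d$. Most members of a ring of size $b$ are caught earlier still, at $\omega_t=\tilde O(1+\sqrt{d/b})$.

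**Theorem 6 (Detection lower bound).** Let $K=2$, $\lambda=1/d$, $\chi=1$, $T/u\ge d$, $0<\gamma\le1$ and $1\le b<s\le u/2$. Suppose that, on all instances covered by Theorem 5 with fewer than $s$ corrupted users, an algorithm flags each normal user at round $T$ with probability at most $1/10$. If
$$b\le\frac{d}{50\,\omega_T^2}\qquad\text{or}\qquad\omega_T\le\frac1{25},$$
then on one such instance a ring of $b$ users at distance $\gamma$ has at least $4b/5$ unflagged members in expectation.

## 6 Conclusion

Normal users can keep the minimax benefit of collaboration under unlimited corruption, with no knowledge of the clusters. The audit that makes this possible also detects rings at the optimal threshold. We leave open which guarantees are achievable in polynomial time, the exact regret for intermediate $K$ when $s<d$, and the detection of attacks that change over time.

# Appendix

We use one tail bound repeatedly. Let $Z_t>0$ be adapted, with $\mathbb E[Z_t\mid\text{past}]\le1+y_t$ for predictable $y_t$. Then $\prod_tZ_te^{-y_t}$ is a supermartingale. By Markov's inequality, with probability at least $1-e^{-a}$,
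$$\sum_t\log Z_t\le\sum_ty_t+a.\tag{3}$$
When we apply (3) to a set $S$, we put $Z_t=1$ for $i_t\notin S$ and take $a=|S|\iota$. Union bounds over sets use $\sum_{S\ne\emptyset}e^{-|S|\iota}\le2ue^{-\iota}$.

## A Proof of Lemma 1

Fix a consistent $S$ with vector $\theta$. At rounds with $i_t\in S$, multiply all multipliers by $e^{\eta_t^2/4}$. This changes neither the weights nor (2). An expert with vector $v$ now has
$$Y_t=\exp(\delta\eta_t/2-\delta^2/4),\qquad\delta=\langle x_t,v-\theta\rangle\in[-2,2].$$
Taking expectations over the noise,
$$\mathbb E\,Y_t\le e^{-\delta^2/8}\le1-\delta^2/11,\qquad\mathbb E\,Y_t^{-1}\le e^{3\delta^2/8}\le1+\delta^2 .$$

Average the first bound over the awake experts, using Jensen's inequality, and then over $(i_t,x_t)$. Applying (3) to $\bar Y_t$, and Jensen's inequality over $t$, gives
$$\sum_{t:\,i_t\in S}\log\bar Y_t\le a-\frac1{11}\sum_t\sum_{i\in S}p_i\|\nu_{i,t}-\theta\|_{\Sigma_i}^2\le a-\frac{E_S}{11}.$$

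Let $v$ attain the minimum in the lemma, and let $f=(S,v)$. Applying (3) to $Y_t(f)^{-1}$ gives
$$\sum_{t:\,i_t\in S}\log Y_t(f)\ge-\|v-\theta\|_{H_S}^2-a .$$
Also $\log w_0(f)\ge-\log|\mathcal N|-a$. Substituting these three bounds into (2) and taking a union bound over $S$ proves the first claim. For $\mathcal N_0$, the minimum is at most 1 and $\log|\mathcal N_0|\le d\iota$. ∎

## B Proof of Lemma 2

For a user $i$ that follows $\theta$, write $v_i=\theta-\nu_i$. At its rounds, write $\delta=\langle x_t,v_i\rangle\in[-2,2]$. An expert with bet $z$ has $Y_t=\exp(z\delta+z\eta_t-z^2)$.

**Part (a).** Over the noise, every awake expert satisfies
$$\mathbb E\,Y_t\le e^{z\delta-z^2/2}\le e^{\delta^2/2}\le1+2\delta^2.$$
The weights are determined by the past, so $\bar Y_t$ satisfies the same bound. Apply (3) with $S=\{i\}$.

**Part (b).** Fix a consistent $S$, and write $E=E_S$ and $V=V_S$. The number $E$ is determined before the call. If $E<144a$ there is nothing to prove, so assume $E\ge144a$.

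*First block.* We use the matrix Chernoff bound [19]: if independent positive semidefinite $d\times d$ matrices have norm at most $R$, and their sum has mean $I$, then the sum dominates $I/2$ with probability at least $1-de^{-1/(8R)}$.

Split $8aI$ into deterministic pieces of norm at most 1, and conjugate all summands of $V$ by $(8aI+H_S)^{-1/2}$. The bound applies with $R=1/(8a)$. Hence $V\succeq H_S/2$ with probability at least $1-de^{-a}$.

Let $\xi=\hat\theta_S-\theta$. Then
$$V^{1/2}\xi=\zeta-8aV^{-1/2}\theta,\qquad\zeta=V^{-1/2}\sum_{t:\,i_t\in S}\eta_tx_t,$$
and $\|8aV^{-1/2}\theta\|\le\sqrt{8a}$.

The policies are fixed, so later pairs $(i_t,x_t)$ in the block are independent of earlier rewards. We may therefore condition on all these pairs and obtain $\mathbb E\,e^{\langle y,\zeta\rangle}\le e^{\|y\|^2/2}$ for every $y$. Integrating over $y\sim N(0,I/2)$ gives $\mathbb E\,e^{\|\zeta\|^2/4}\le2^{d/2}$. So, except with probability $e^{-a}$, we have $\|\zeta\|^2\le2d+4a$, and then
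$$\|\xi\|_{H_S}^2\le2\|\xi\|_V^2\le8d+48a.\tag{4}$$

Let $g=\sum_{i\in S}H_iv_i$. This vector is fixed before the block, so corrupted users cannot align it with $\zeta$. By Cauchy–Schwarz, $\langle g,y\rangle\le\sqrt E\,\|y\|_{H_S}$ for all $y$. Thus $\|g\|_{V^{-1}}\le\sqrt{2E}$. Except with probability $e^{-a}$,
$$\langle g,\xi\rangle\ge-(\sqrt{2a}+\sqrt{8a})\sqrt{2E}=-6\sqrt{aE}\ge-E/2.\tag{5}$$

*Second block.* Put $\alpha_*=E/(2500(E+d))$, and let $\alpha$ be the power of two in $(\alpha_*/2,\alpha_*]$. Since $E\ge1$, we have $\alpha\ge10^{-4}/d$. So $f=(S,\alpha)$ is an expert, and $\log w_0(f)\ge-a$.

Its bet before clipping is $\tilde z=\alpha\langle x_t,v_{i_t}+\xi\rangle$. The clipped bet $z$ satisfies $|z|\le|\tilde z|$ and $|z-\tilde z|\le\tilde z^2/4$.

Let $y=-z\delta+3z^2/2$, so that $|y|\le3.5|z|\le3.5$. On this range $e^y\le1+y+3y^2$. Therefore, over the noise,
$$\mathbb E\,Y_t(f)^{-1}\le e^y\le1-\tilde z\delta+39\tilde z^2 .$$

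Now average over $(i_t,x_t)$ and sum over the block. By (5), the terms $\tilde z\delta$ sum to
$$\alpha(E+\langle g,\xi\rangle)\ge\alpha E/2 .$$
By (4), the terms $\tilde z^2$ sum to at most
$$2\alpha^2\big(E+\|\xi\|_{H_S}^2\big)\le16\alpha^2(E+d).$$
Combining (3) and (2), except with probability $e^{-a}$,
$$\sum_{i\in S}L_i\ge\frac{\alpha E}2-624\alpha^2(E+d)-2a\ge\frac{E^2}{20000(E+d)}-2a .$$

If $h\ge\iota$ and $L_i\le h$ on $S$, this gives $E^2\le60000|S|h(E+d)$. Hence (b) holds with $c_0=60000$. The total failure probability is at most $(2(d+3)+1)ue^{-\iota}\le9due^{-\iota}$. ∎

## C Proof of Theorem 3

For the analysis, extend the process to the end of its last epoch. Every epoch has $B\le T$. Write $\bar n_i=Bp_i$. The binomial moment generating function gives
$$\bar n_i/2\le\hat n_i\le2\bar n_i+2\iota,\tag{6}$$
except with probability $2e^{-\iota}$.

There are at most $T$ epochs and at most $7d$ subroutine calls in each. So (6) and both lemmas hold throughout with probability at least $1-1/T$. The complement contributes at most $2\sum_{i\in S}p_i$ to $R_S(T)$, which is within the claimed bound. We work on the good event.

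**Step 1: the total price in one epoch.** Let $S'$ be any nonempty subset of $S$, of size $s'$. Let $F$ be the set of its users that fail the audit at level $k$ while open. By Lemma 2(a) and Lemma 1 applied to $F$,
$$|F|h_k\le66(d+|F|)\iota+|F|\iota .$$
Since $h_k\ge200\iota$, this gives $|F|h_k\le132d\iota$. At the last level $h_k\ge200d\iota$, so $F$ is empty. Every user of $S$ therefore closes.

If user $i$ closes at level $k$ with error $E_i$, define its *price* as
$$Q_i=\sqrt{h_k}+E_i/\sqrt{h_k}.$$
Let $s_k$ users of $S'$ close at level $k$. By Lemma 2(b), their prices sum to at most $c(s_k\sqrt{h_k}+\sqrt{ds'})$.

For $k=0$, we have $s_0\sqrt{h_0}\le s'\sqrt{200\iota}$. For $k\ge1$, these users failed at level $k-1$. Thus $s_kh_k\le528d\iota$, and $s_k\sqrt{h_k}\le\sqrt{528\iota ds'}$. Summing over the at most $c\iota$ levels,
$$\sum_{i\in S'}Q_i\le c\,\iota^{3/2}\big(s'+\sqrt{ds'}\big).$$

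Number the users of $S$ by decreasing $p_i$. The last display bounds each prefix sum of $(Q_j)$ by the corresponding prefix sum of $c\iota^{3/2}(1+\sqrt{d/j})$. Summation by parts and Cauchy–Schwarz give
$$\sum_{i\in S}\sqrt{p_i}\,Q_i\le c\,\iota^{3/2}\sum_j\sqrt{p_j}\big(1+\sqrt{d/j}\big)\le c\,\iota^2\Big(\sum_{i\in S}\sqrt{p_i}+\sqrt{d\sum_{i\in S}p_i}\Big).\tag{7}$$

**Step 2: the quality of an estimate.** Fix a user $i\in S$ with vector $\theta$. For a policy $\pi$, with expectations under $\mathcal D_i$ and $\pi$, define
$$\phi(\pi)=\mathbb E\,x,\qquad\Delta_\mu(\pi)=\mathbb E\max_{y\in\mathcal A}\langle y-x,\mu\rangle .$$
Then $\Delta_\theta(\pi)$ is the regret of $\pi$ per visit. For $\mu$ in the unit ball, let
$$\psi(\mu)=\sup_\pi\big(|\langle\phi(\pi),\mu-\theta\rangle|-\Delta_\theta(\pi)/4\big)\in[0,2].$$

Let $\pi_\mu$ be the greedy policy for $\mu$. We have $\Delta_\theta(\pi)=\langle\phi(\pi_\theta)-\phi(\pi),\theta\rangle$, and likewise for $\mu$. Exchanging $\theta$ and $\mu$ in these inner products gives
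$$\Delta_\theta(\pi)\le\Delta_\mu(\pi)+2\psi(\mu)+\tfrac14\Delta_\theta(\pi),$$
$$\Delta_\mu(\pi)\le\tfrac54\Delta_\theta(\pi)-\tfrac34\Delta_\theta(\pi_\mu)+2\psi(\mu).$$
Consequently,
$$\Delta_\theta(\pi)\le2\Delta_\mu(\pi)+3\psi(\mu),\qquad\Delta_\mu(\pi)\le2\Delta_\theta(\pi)+2\psi(\mu).\tag{8}$$

By construction, $\mathrm{Explore}(\mu,\varepsilon)$ has $\Delta_\mu\le\varepsilon$. Its regret per visit is thus at most $2\varepsilon+3\psi(\mu)$, and the same bound holds for $\pi_\mu$.

Let $\Sigma$ be the second moment of the arm under $\mathrm{Explore}(\mu,\varepsilon)$. By (1) and Cauchy–Schwarz, for every $\pi$ and $v$,
$$|\langle\phi(\pi),v\rangle|\le\sqrt{\frac\kappa\varepsilon\big(\varepsilon+\Delta_\mu(\pi)\big)}\,\|v\|_\Sigma\le\frac{\varepsilon+\Delta_\mu(\pi)}8+\frac{2\kappa\|v\|_\Sigma^2}\varepsilon .$$
Take $v=\mu^+-\theta$ and use the second inequality of (8). This yields
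$$\psi(\mu^+)\le\frac{\psi(\mu)}4+\frac\varepsilon8+\frac{2\kappa\|\mu^+-\theta\|_\Sigma^2}\varepsilon.\tag{9}$$

**Step 3: summing over epochs.** For user $i$ in epoch $\ell$, write $\bar n_\ell=2^\ell p_i$ and $\psi_\ell=\psi(\mu_i)$. Let $Q_{i,\ell}$ be its price, and let $\varepsilon_\ell$ be the exploration level at which it closes. This is the largest level it uses in the epoch. By (6),
$$\bar n_\ell\varepsilon_\ell\le\sqrt{2\kappa\bar n_\ell}\,Q_{i,\ell}.$$

We claim that
$$\bar n_{\ell+1}\psi_{\ell+1}\le\tfrac12\bar n_\ell\psi_\ell+8\sqrt{\kappa\bar n_\ell}\,Q_{i,\ell}.$$
If $\bar n_\ell\ge\iota$, multiply (9) by $2\bar n_\ell$, and use $E_i=\bar n_\ell\|\mu^+-\theta\|_\Sigma^2$ and $\bar n_\ell/2\le\hat n_i\le4\bar n_\ell$. If $\bar n_\ell<\iota$, the left side is at most $4\bar n_\ell\le4\sqrt{\bar n_\ell\iota}$, and $Q_{i,\ell}\ge\sqrt\iota$.

Since $\bar n_0\psi_0\le2p_i$, summing the claim gives
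$$\sum_\ell\bar n_\ell\psi_\ell\le c\sum_\ell\sqrt{\kappa\bar n_\ell}\,Q_{i,\ell}.$$
The conditional expected regrets of user $i$, over all rounds, therefore sum to at most
$$\Lambda\sum_\ell\bar n_\ell(2\varepsilon_\ell+3\psi_\ell)\le c\,\iota\sum_\ell\sqrt{\kappa2^\ell}\,\sqrt{p_i}\,Q_{i,\ell}.$$
Sum over $i\in S$, apply (7), and use $\sum_\ell2^{\ell/2}\le c\sqrt T$. ∎

## D Proof of Theorem 4

We use standard Gaussian noise and prove the two terms separately. The larger of the two gives the theorem.

**First term.** Give $s$ users a common vector drawn uniformly from $\{\pm\beta\}^d$, where $\beta^2=d/(8sn)$. Its norm is at most 1. Give all other users the vector 0. Let the arm set be $\{e_k,-e_k\}$ with $k$ uniform in $[d]$ or, if $K\ge2^d$, the cube $\{\pm d^{-1/2}\}^d$.

In both cases, flipping one coordinate changes the law of the history by KL divergence $2\beta^2sn/d=1/4$. By Pinsker's inequality, any guess of that coordinate's sign is wrong with probability at least $1/4$. The regret per visit is thus at least $\beta/2$ for two arms, and at least $\beta\sqrt d/2$ for the cube. Multiplying by $sn$ gives $c\sqrt{\kappa'dsn}$.

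**Second term.** Let the arms be $e_1,\dots,e_\kappa$, and put $\beta=\frac12\sqrt{\kappa/n}$. Give each user the vector $\beta e_j$, with $j$ uniform and independent across users.

Fix a user $i$ and the vectors of all others. Let $P_j$ be the law of the history when $\theta_i=\beta e_j$, and $P_0$ its law when $\theta_i=0$. Then $\sum_j\mathrm{KL}(P_0\|P_j)=\beta^2n/2$. So the average over $j$ of the total variation distance between $P_0$ and $P_j$ is at most $\sqrt{\beta^2n/(4\kappa)}=1/4$. At each visit, user $i$ gets its best arm with probability at most $1/\kappa+1/4\le3/4$. Its expected regret is at least $\beta n/4$.

Fix an assignment whose total regret is at least $u\beta n/4$. At most $\kappa s\le u/8$ users lie in clusters of size below $s$, and each has regret at most $\beta n$. So some cluster of size at least $s$ has average regret at least $\beta n/8$. Its $s$ worst members have $R_S(T)\ge s\sqrt{\kappa n}/16$. ∎

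## E Proof of Theorem 5

Work on the good event of Appendix C, and fix a call of ACUD. By Assumption 3,
$$(\lambda B/u)I\preceq H_i\preceq\chi(\lambda B/u)I\qquad\text{for all }i.$$

**Part (a).** Take a cluster with vector $\theta$. It has at least $d$ users, so Lemma 1 gives a member $j$ with $\|\nu_j'-\theta\|_{H_j}^2\le66\iota$. Then $\|\nu_j'-\theta\|_{H_i}^2\le66\chi\iota$ for every $i$.

For any member $i$, apply Lemma 1 to the second call of Learn with $S=\{i\}$. This gives $E_i\le11(66\chi+4)\iota\le770\chi\iota$. Hence $\|\nu_i-\theta\|\le\tau$, and Lemma 2(a) gives $L_i\le h$. The estimates of all members are within $2\tau$ of one another, and there are at least $s$ members. So none is flagged.

**Part (b).** Let $P$ be the set of unflagged members of a ring with vector $\theta'$, and suppose $P\ne\emptyset$. Put $\bar\omega=\lambda\gamma^2B/u$, and suppose that $\bar\omega\ge8c_0h$. In particular, $\gamma\ge6\tau$.

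For $i\in P$, at least $s$ users have estimates within $2\tau$ of $\nu_i$, and one of them is normal. By the proof of (a), $\nu_i$ is within $3\tau$ of a normal preference vector. Hence $\|\nu_i-\theta'\|\ge\gamma/2$.

The set $P$ is consistent and its scores are at most $h$. Lemma 2(b) gives
$$|P|\bar\omega/4\le E_P\le c_0\big(|P|h+\sqrt{d|P|h}\big).$$
Therefore $|P|\le64c_0^2dh/\bar\omega^2$.

Finally, suppose $\omega_t\ge c\chi\iota^2$ for a large enough $c$. Since $\omega_t\le4t$, at least one epoch is complete at round $t$. The last complete epoch has $B\ge t/(4\Lambda)$. So $\bar\omega\ge\omega_t/(4\Lambda)\ge8c_0h$, and the stated bound follows. ∎

## F Proof of Theorem 6

Let the arm set be $\{e_k,-e_k\}$ with $k$ uniform in $[d]$, and use standard Gaussian noise. Every policy has second moment $I/d$. Both arms give the same information, so we may assume that the agent plays $e_k$.

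All normal users have vector 0. The ring follows $\beta\sigma$, where $\beta=\gamma/\sqrt d$ and $\sigma$ is uniform on $\{\pm1\}^d$. With $n=T/u$, we have $\omega_T=n\beta^2$.

Fix a ring member $i$. Let $P_1$ be the law of the data, averaged over $\sigma$. Let $P_0$ be the same law when $i$ is instead normal. Under both laws, fewer than $s$ users are corrupted and the single cluster has at least $s$ users.

Condition on the arrivals, the arm sets and the rewards of all other users. These have the same law under $P_0$ and $P_1$. The signs $\sigma_k$ remain independent, with posterior means $\bar\sigma_k$. Let $N_k$ count the observations of coordinate $k$ by user $i$, and let $N_k'$ count those by the other ring members.

Put $y=N_k\beta^2$. For user $i$'s observations of coordinate $k$, the likelihood ratio has second moment $\cosh y+\bar\sigma_k^2\sinh y$ under $P_0$. Their KL divergence is thus at most
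$$\log(\cosh y+\bar\sigma_k^2\sinh y)\le y^2/2+\bar\sigma_k^2y .$$

Given the counts, the mutual information between $\sigma_k$ and the other users' rewards is at most $N_k'\beta^2/2$. By Pinsker's inequality it is at least $\mathbb E\bar\sigma_k^2/2$. So $\mathbb E\bar\sigma_k^2\le N_k'\beta^2$ given the counts.

The counts are multinomial and $n\ge d$. Hence $\mathbb EN_k^2\le2(n/d)^2$ and $\mathbb EN_kN_k'\le(b-1)(n/d)^2$. Summing over $k$,
$$\mathrm{KL}(P_1\|P_0)\le d\beta^4b(n/d)^2=b\,\omega_T^2/d .$$
Convexity of KL in $\sigma$ also gives $\mathrm{KL}(P_1\|P_0)\le\omega_T/2$.

Under either hypothesis the divergence is at most $1/50$, so the total variation distance is at most $1/10$. User $i$ is flagged with probability at most $1/10$ under $P_0$, and hence at most $1/5$ under $P_1$. Sum over the ring, and fix a $\sigma$ for which the expected number of flagged members is at most $b/5$. ∎
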